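\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}

\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of convergence for decompounding\\ on compact Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Said, Lageman, Le Bihan and Manton proved that the jump density of a compound Poisson process on a compact Lie group, if invariant under inversion, can be estimated consistently by taking matrix logarithms of an empirical characteristic function. We give a short proof of their result and of all its error bounds. The estimation error is compared, for every sample, with the error of a single empirical mean. The estimates and hypotheses are unchanged, and the bounds obtained are smaller.
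\end{abstract}

\section{Introduction}
Let $X_1,X_2,\ldots$ be \textit{i.i.d.} random elements of a compact Lie group $G$ with an unknown density $p$, and let $N$ be an independent Poisson process of known rate. One observes independent noisy copies of the product
$$
Y(T)=X_1X_2\cdots X_{N(T)}
$$
at a fixed time $T>0$. Neither the factors nor their number are seen. Recovering $p$ from such data is called \textit{decompounding}.

On the real line, the problem was treated by Buchmann and Gr\"ubel~\cite{bg} and by van Es \textit{et al.}~\cite{egs}. Compound Poisson processes on groups go back to Applebaum~\cite{app}. Said \textit{et al.}~\cite{sllm} constructed estimates of $p$ and of its Fourier coefficients when the jumps are invariant under inversion. Their main result is the convergence of these estimates. It consists of their Propositions 6 and 7, together with the tail bound (11) and the mean square bounds (13) and (14), in the numbering of the arXiv version. We prove all of these statements.

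The proof in~\cite{sllm} uses the Wielandt--Hoffman theorem and a Lipschitz bound for the matrix logarithm, derived from an integral of resolvents. It estimates separately the probability that the empirical spectrum comes near zero and the probability of a large error when it does not. The mean square bounds need a further argument, which is only indicated. Kennerland~\cite{ken} recently treated bi-invariant jumps on compact symmetric spaces, where the Fourier coefficients are scalars, and obtained exponential tails and Sobolev rates. That work keeps the division into two events for the tail. For the mean square error it uses three events, with a threshold depending on the sample size, and Hoeffding's inequality.

Here no exceptional event has to be estimated. Both the tail and the mean square bound come from a deterministic statement, Proposition~\ref{prop:path}, which holds even for samples whose logarithm is undefined. Its proof uses the spectral theorem and the mean value theorem for the real logarithm. The only probabilistic quantity left to compute is the variance of an empirical mean.

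The matrix ingredients are classical, and we prove them where they are used. Comparing entries between two eigenbases is the usual way to show that Lipschitz functions remain Lipschitz in the Hilbert--Schmidt norm. See Kittaneh~\cite{kit}, and Araki and Yamagami~\cite{ay} for the absolute value. Our lower bound on eigenvalues is the easiest case of Weyl's inequality. It is also standard that consistency alone, without error bounds, follows from the law of large numbers and continuity of the logarithm. Our contribution is the reduction of the full quantitative result to Proposition~\ref{prop:path}.

Sections~\ref{sec:char} and~\ref{sec:cpp} recall characteristic functions and compute that of $Y(T)$. Section~\ref{sec:dec} defines the estimates, and the whole convergence proof is in~\ref{subsec:conv}. Section~\ref{sec:so3} evaluates the resulting bound for a scattering model on $SO(3)$.

\section{Characteristic functions on a compact Lie group}\label{sec:char}
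Throughout, $G$ is a compact connected Lie group and $\Vert\cdot\Vert$ is the norm of $L^2(G,\C)$ for the Haar probability measure. Densities are taken with respect to this measure and, as in~\cite{sllm}, are square integrable. In each class $\delta$ of the countable set $\Irr(G)$ of irreducible representations, fix a unitary representative $U^\delta$, of dimension $d_\delta$. The trivial class is $\delta_0$.

We write $C^\dagger$ for the adjoint of a matrix $C$ and $|C|=(\tr C^\dagger C)^{1/2}$ for its Euclidean norm. This norm is unchanged by unitary factors on either side. Hence, for any two orthonormal bases $(v_i)$ and $(u_j)$,
\begin{equation}\label{eq:norm}
|C|^2=\sum_{i,j}|v_i^\dagger C u_j|^2 .
\end{equation}
We need one theorem of harmonic analysis, see~\cite{bd}.
\begin{theorem}[Peter--Weyl]
An orthonormal basis of $L^2(G,\C)$ is obtained by collecting the entries of all the matrix functions $\sqrt{d_\delta}\,U^\delta$, $\delta\in\Irr(G)$.
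\end{theorem}
The characteristic function of a random element $X$ of $G$ is $\phi_X(\delta)=\E\,U^\delta(X)$. If $X$ has density $p$, expansion in the complex conjugate of the above basis gives
\begin{equation}\label{eq:series}
p=\sum_\delta d_\delta\tr\big(\phi_X(\delta)U^{\delta\dagger}\big)
\end{equation}
in $L^2(G,\C)$. Orthonormality also gives Plancherel's formula
\begin{equation}\label{eq:planch}
\Big\Vert\sum_\delta d_\delta\tr\big(C_\delta U^{\delta\dagger}\big)\Big\Vert^2=\sum_\delta d_\delta|C_\delta|^2
\end{equation}
whenever the right side is finite.

Since $U^\delta$ is a unitary homomorphism, $\phi_{X^{-1}}=\phi_X^\dagger$, and $\phi_{XX'}=\phi_X\phi_{X'}$ for independent $X$ and $X'$. Finally, a Hermitian matrix which is an average of unitary matrices has its eigenvalues in $[-1,1]$, because $|v^\dagger Uv|\le1$ for a unitary $U$ and a unit vector $v$.

\section{The compound Poisson process}\label{sec:cpp}
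Let $(X_n)_{n\ge1}$ be \textit{i.i.d.} in $G$, with density $p$ and characteristic function $\phi_X$. Let $N$ be an independent Poisson process of rate $\lambda>0$. Put $Y(t)=X_1\cdots X_{N(t)}$, an empty product being the identity. The following formula is well known~\cite{app,liao}.
\begin{proposition}\label{prop:cpp}
For $t\ge0$ and $\delta\in\Irr(G)$, $\phi_{Y(t)}(\delta)=\exp\big(\lambda t(\phi_X(\delta)-I)\big)$.
\end{proposition}
\begin{proof}
Given $N(t)=j$, the mean of $U^\delta(Y(t))$ is $\phi_X(\delta)^j$. Sum these matrices with the weights $e^{-\lambda t}(\lambda t)^j/j!$.
\end{proof}

\section{Decompounding}\label{sec:dec}
The model in~\ref{subsec:model} and the estimates in~\ref{subsec:est} are those of~\cite{sllm}.

\subsection{Noisy low frequency observations}\label{subsec:model}
Fix $T>0$. The data $Z_1,Z_2,\ldots$ are independent copies of $Z=MY(T)$, where $M$ is Brownian noise independent of $Y$. This means that $\phi_M(\delta)=e^{-\lambda_\delta\sigma^2/2}I$, where $\lambda_\delta\ge0$ is the Laplace--Beltrami eigenvalue attached to $\delta$, with $\lambda_{\delta_0}=0$. Both $\lambda$ and $\sigma^2\ge0$ are known. By Proposition~\ref{prop:cpp},
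\begin{equation}\label{eq:comp}
\phi_Z(\delta)=\exp\big(\tau\phi_X(\delta)-c_\delta I\big),\qquad \tau=\lambda T,\quad c_\delta=\tau+\lambda_\delta\sigma^2/2 .
\end{equation}
\begin{center}
\textbf{Hypothesis:} $X_1$ and $X_1^{-1}$ have the same distribution.
\end{center}
Then $\phi_X(\delta)$ is Hermitian and $\phi_Z(\delta)$ is positive definite. Writing $\Log$ for the Hermitian logarithm, we can invert (\ref{eq:comp}):
\begin{equation}\label{eq:decomp}
\phi_X(\delta)=\tau^{-1}\big(\Log\phi_Z(\delta)+c_\delta I\big).
\end{equation}
Let $k_\delta>0$ be any lower bound for the eigenvalues of $\phi_Z(\delta)$. Necessarily $k_\delta\le1$.

\subsection{The characteristic function estimates}\label{subsec:est}
The empirical version of $\phi_Z(\delta)$ is the Hermitian matrix
$$
\hat\phi^n_Z(\delta)=\frac1n\sum_{m=1}^nH_m,\qquad H_m=\tfrac12\big(U^\delta(Z_m)+U^\delta(Z_m)^\dagger\big).
$$
Let $b$ be its least eigenvalue. The two parametric estimates of $\phi_X(\delta)$ are
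\begin{align*}
\hat\phi^n_X(\delta)&=\begin{cases}\tau^{-1}\big(\Log\hat\phi^n_Z(\delta)+c_\delta I\big)&\text{if }b>0,\\0&\text{otherwise,}\end{cases}\\
\tilde\phi^n_X(\delta)&=\begin{cases}\hat\phi^n_X(\delta)&\text{if }b\ge k_\delta/2,\\0&\text{otherwise.}\end{cases}
\end{align*}
In~\cite{sllm} the condition $b\ge k_\delta/2$ is written as inclusion of the spectrum in $[k_\delta/2,1]$. This is the same, since $\hat\phi^n_Z(\delta)$ is an average of unitary matrices.

Let $\Gamma_1\subset\Gamma_2\subset\cdots$ be finite sets with union $\Irr(G)\setminus\{\delta_0\}$, and fix a smoothing parameter $K\ge0$. The nonparametric estimate and its target are
\begin{align*}
\hat p^n_l&=1+\sum_{\delta\in\Gamma_l}d_\delta e^{-K\lambda_\delta}\tr\big(\hat\phi^n_X(\delta)U^{\delta\dagger}\big),\\
p_K&=1+\sum_{\delta\ne\delta_0}d_\delta e^{-K\lambda_\delta}\tr\big(\phi_X(\delta)U^{\delta\dagger}\big).
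\end{align*}
The estimate $\tilde p^n_l$ is defined in the same way from $\tilde\phi^n_X$. By (\ref{eq:series}), $p_0=p$. By (\ref{eq:planch}) and dominated convergence, $\Vert p_K-p\Vert\to0$ as $K\downarrow0$.

\subsection{Convergence of the estimates}\label{subsec:conv}
All errors will be compared with
$$
\eta=\eta^n_\delta=|\hat\phi^n_Z(\delta)-\phi_Z(\delta)| .
$$
The $H_m$ are \textit{i.i.d.} with mean $\phi_Z(\delta)$, and $|H_m|^2\le d_\delta$. Additivity of variances and the strong law of large numbers give
\begin{equation}\label{eq:eta}
\E\,\eta^2\le d_\delta/n,\qquad \lim_n\eta=0\quad\text{almost surely.}
\end{equation}
Put $m_\delta=\max\big(\tau^{-1},|\phi_X(\delta)|\big)$.

\begin{proposition}\label{prop:path}
For every $\delta$, every $n$ and all values of $Z_1,\ldots,Z_n$,
\begin{align}
\tau(k_\delta-\eta)\,|\hat\phi^n_X(\delta)-\phi_X(\delta)|&\le\eta,\label{eq:hat}\\
k_\delta\,|\tilde\phi^n_X(\delta)-\phi_X(\delta)|&\le2m_\delta\,\eta.\label{eq:tilde}
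\end{align}
\end{proposition}
\begin{proof}
Write $A=\phi_Z(\delta)$ and $B=\hat\phi^n_Z(\delta)$. Choose orthonormal bases with $Au_j=\alpha_ju_j$ and $Bv_i=\beta_iv_i$. All these eigenvalues are at least $h=\min(k_\delta,b)$. Since $\beta_i=v_i^\dagger Av_i+v_i^\dagger(B-A)v_i\ge k_\delta-\eta$, we have
$$
h\ge k_\delta-\eta .
$$
If $h>0$, then
\begin{align*}
v_i^\dagger(B-A)u_j&=(\beta_i-\alpha_j)\,v_i^\dagger u_j,\\
v_i^\dagger(\Log B-\Log A)u_j&=(\log\beta_i-\log\alpha_j)\,v_i^\dagger u_j,
\end{align*}
and $h|\log\beta_i-\log\alpha_j|\le|\beta_i-\alpha_j|$ by the mean value theorem. So (\ref{eq:norm}) gives $h|\Log B-\Log A|\le\eta$. By (\ref{eq:decomp}), this says
$$
\tau h\,|\hat\phi^n_X(\delta)-\phi_X(\delta)|\le\eta,
$$
which is trivially true for $h\le0$ as well. This proves (\ref{eq:hat}), and also (\ref{eq:tilde}) when $h\ge k_\delta/2$. When $h<k_\delta/2$, we have $\tilde\phi^n_X(\delta)=0$ and $k_\delta<2\eta$, so the left side of (\ref{eq:tilde}) is at most $2\eta|\phi_X(\delta)|$.
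\end{proof}

The next two propositions contain the main result of~\cite{sllm}.

\begin{proposition}\label{prop:param}
For every $\delta\in\Irr(G)$, both $\hat\phi^n_X(\delta)$ and $\tilde\phi^n_X(\delta)$ converge to $\phi_X(\delta)$ almost surely, hence in probability. For all $n\ge1$ and $\varepsilon>0$,
\begin{align}
\P\big(|\hat\phi^n_X(\delta)-\phi_X(\delta)|>\varepsilon\big)&\le\frac{d_\delta}{nk_\delta^2}\Big(1+\frac1{\tau\varepsilon}\Big)^2,\label{eq:tail}\\
\E\,|\tilde\phi^n_X(\delta)-\phi_X(\delta)|^2&\le\frac{4m_\delta^2d_\delta}{nk_\delta^2}.\label{eq:mse}
\end{align}
\end{proposition}
\begin{proof}
The limits follow from Proposition~\ref{prop:path}, since $\eta\to0$ almost surely. By (\ref{eq:hat}), the error of $\hat\phi^n_X(\delta)$ is at most $\varepsilon$ whenever $\eta\le k_\delta\tau\varepsilon/(1+\tau\varepsilon)$. Markov's inequality for $\eta^2$ and (\ref{eq:eta}) now give (\ref{eq:tail}). For (\ref{eq:mse}), square (\ref{eq:tilde}) and take expectations.
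\end{proof}

Denote the squared truncation error by
$$
r_l=\sum_{\delta\notin\Gamma_l\cup\{\delta_0\}}d_\delta e^{-2K\lambda_\delta}|\phi_X(\delta)|^2 .
$$
\begin{proposition}\label{prop:nonparam}
For every $K\ge0$, almost surely and in probability,
$$
\lim_l\lim_n\Vert\hat p^n_l-p_K\Vert=\lim_l\lim_n\Vert\tilde p^n_l-p_K\Vert=0 .
$$
In particular, for $K=0$ both estimates converge to $p$. For all $n,l\ge1$,
\begin{equation}\label{eq:mise}
\E\,\Vert\tilde p^n_l-p_K\Vert^2\le\frac4n\sum_{\delta\in\Gamma_l}\frac{m_\delta^2d_\delta^2}{k_\delta^2}+r_l .
\end{equation}
\end{proposition}
\begin{proof}
By (\ref{eq:planch}),
$$
\Vert\hat p^n_l-p_K\Vert^2=\sum_{\delta\in\Gamma_l}d_\delta e^{-2K\lambda_\delta}|\hat\phi^n_X(\delta)-\phi_X(\delta)|^2+r_l,
$$
and the same holds with tildes. By Proposition~\ref{prop:param}, the finite sum tends to $0$ almost surely as $n\to\infty$. The deterministic term $r_l$ tends to $0$ as $l\to\infty$, because $\sum_\delta d_\delta|\phi_X(\delta)|^2=\Vert p\Vert^2$ is finite. Taking expectations and using (\ref{eq:mse}) gives (\ref{eq:mise}).
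\end{proof}

\subsection{Comparison with the earlier bounds}\label{subsec:compare}
We check that the bounds of~\cite{sllm} follow. Since $k_\delta\le1\le d_\delta$ and $(1+x)^2\le2+2x^2$, the right side of (\ref{eq:tail}) is at most
$$
\frac{8+2L^2/\varepsilon^2}{n}\cdot\frac{d_\delta}{k_\delta^4},\qquad L=4\sqrt{d_\delta}/\tau .
$$
This is inequality (11) of~\cite{sllm}. Since $|\phi_X(\delta)|^2\le d_\delta$, we have $4m_\delta^2\le L'd_\delta$ with $L'=4\max(1,\tau^{-2})$. The right sides of (\ref{eq:mse}) and (\ref{eq:mise}) are therefore at most
$$
\frac{L'}{n}\cdot\frac{d_\delta^2}{k_\delta^2}\qquad\text{and}\qquad\frac{L'}n\sum_{\delta\in\Gamma_l}\frac{d_\delta^3}{k_\delta^2}+r_l .
$$
For $K=0$, these are inequalities (13) and (14) of~\cite{sllm}, with $k_\delta^{-2}$ in place of $k_\delta^{-4}$ and an explicit $L'$ depending only on $\lambda T$. That paper also notes that a sequence of estimates can be extracted which converges at any prescribed speed $\varepsilon_j\downarrow0$. For this, choose $l_j$ with $r_{l_j}<\varepsilon_j^2$, and then $n_j$ with $\P(\Vert\hat p^{n_j}_{l_j}-p\Vert>\varepsilon_j)<\varepsilon_j$.

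In~\cite{sllm}, the constants $k_\delta$ are regarded as prior information about $p$. They need not be. The eigenvalues of $\phi_X(\delta)$ are at least $-1$, so (\ref{eq:comp}) shows that the known value $k_\delta=e^{-\tau-c_\delta}$ is always admissible. The scalar, noiseless form of this remark is Proposition 2 of~\cite{ken}. Moreover, $|\phi_X(\delta)|\le\Vert p\Vert$ by (\ref{eq:planch}). With this choice of $k_\delta$ and $\sigma=K=0$, (\ref{eq:mise}) gives
$$
\E\,\Vert\tilde p^n_l-p\Vert^2\le\frac{4e^{4\tau}\max(\tau^{-2},\Vert p\Vert^2)}{n}\sum_{\delta\in\Gamma_l}d_\delta^2+r_l .
$$
The first term is a constant times the number of estimated coefficients divided by $n$, as for orthogonal series estimation from direct observations.

\section{An example on $SO(3)$ from multiple scattering}\label{sec:so3}
In the scattering model of~\cite{sllm}, $G=SO(3)$ and each $X_n$ rotates the direction of a wave. Here $\delta=0,1,\ldots$ and $d_\delta=2\delta+1$. In the usual basis, the central entry of $U^\delta(g)$ is the Legendre polynomial $P_\delta(\cos\theta)$, where $\cos\theta=g_{33}$. The Henyey--Greenstein density with anisotropy $0<\gamma<1$ is
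$$
p=\sum_{\delta\ge0}(2\delta+1)\gamma^\delta P_\delta(\cos\theta).
$$
It satisfies our hypothesis, since inversion preserves $g_{33}$. By (\ref{eq:series}), $\phi_X(\delta)$ is $\gamma^\delta$ times an orthogonal projection of rank one.

Take $\sigma=K=0$ and $\Gamma_l=\{1,\ldots,l\}$. Then $k_\delta=e^{-\tau}$ is admissible, $m_\delta\le\max(1,\tau^{-1})$, and $d_\delta\le3l$ on $\Gamma_l$. Inequality (\ref{eq:mise}) yields
$$
\E\,\Vert\tilde p^n_l-p\Vert^2\le36\,e^{2\tau}\max(1,\tau^{-2})\,\frac{l^3}{n}+\sum_{\delta>l}(2\delta+1)\gamma^{2\delta}.
$$
For fixed $\gamma$, the last sum is $O(l\gamma^{2l})$. The choice $l=\lceil\log n/(2\log(1/\gamma))\rceil$ thus gives a mean square error $O((\log n)^3/n)$.

\section{Conclusion}
The convergence theorem for decompounding on compact Lie groups, with its tail and mean square bounds, follows from one comparison of matrix entries and the variance of one empirical mean. The Wielandt--Hoffman theorem, the integral formula for the logarithm and the separate estimate for an exceptional event are all dispensed with. Independence of the observations enters only through (\ref{eq:eta}). Any other bound on $\eta$, for dependent observations or with sharper tails, passes to the estimates through Proposition~\ref{prop:path}.

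\end{document}
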